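\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\stm}[2]{\medskip\noindent\textbf{#1.} \textit{#2}\medskip}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Universality of the Fixed-Energy Scattering Matrix for
non-Gaussian Ensembles with $o(\sqrt N)$ Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N\times N$ random Hamiltonians with distribution
$P(H)\propto\exp(-\beta N\tr V(H)/2)$, where $V$ is smooth and confining, in
the orthogonal, unitary and symplectic classes. At a fixed energy in the bulk
of the spectrum, we prove that an $M\times M$ block of the resolvent approaches
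the Lorentzian ensemble in total variation whenever $M=o(\sqrt N)$. The whole
distribution of the $S$-matrix at that energy is therefore universal for
$o(\sqrt N)$ channels, jointly with its dependence on arbitrarily strong
perturbations acting in a given subspace of dimension $o(\sqrt N)$. The
potential enters only through the value of the mean resolvent $m(E)$. The range
of $M$ is optimal if $m'(E)\neq m(E)^2$, a condition met at every bulk energy
for Gaussian $V$ and at all but finitely many for polynomial $V$. The distance
then stays positive for $M$ of order $\sqrt N$ and tends to one for
$M\gg\sqrt N$. This extends the fixed-energy scattering results of Hackenbroich
and Weidenm\"uller [Phys.\ Rev.\ Lett.\ \textbf{74}, 4118 (1995)] to a growing
number of channels.
\end{abstract}

\maketitle

Chaotic scattering has two standard statistical descriptions. In the first, a
random Hamiltonian with $N$ levels is coupled to $M$ channels. In the second,
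the $M\times M$ scattering matrix is drawn directly from one of Dyson's
circular ensembles or, for non-ideal coupling, from the Poisson kernel
\cite{MPS}. The first description requires a choice of probability density for
the Hamiltonian, while the second uses only the symmetry class and the average
of $S$. Their agreement is thus a statement of universality. It is usually
established by letting $N\to\infty$ at fixed $M$. Many applications, however,
concern a large number of channels \cite{FS}, and one would like to know how
many channels can be opened before the $S$-matrix reveals the distribution of
the Hamiltonian.

Hackenbroich and Weidenm\"uller \cite{HW} showed, by a supersymmetric
saddle-point calculation, that local correlation functions of levels and of
$S$-matrix elements are the same for Gaussian and non-Gaussian invariant
ensembles. Their calculation treats the channel term in the action as a
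quantity of order one, which amounts to keeping $M$ fixed. For levels,
universality has since been proved for broad classes of potentials
\cite{PS,Shch,BEY,BH}. For scattering, Brouwer \cite{Brouwer} found that a
Lorentzian Hamiltonian produces the Poisson kernel exactly, and related it to
the Gaussian ensembles at fixed $M$. Fyodorov, Khoruzhenko and Nock \cite{FKN}
derived the Lorentzian law of the $K$-matrix for unitary invariant ensembles,
again at fixed $M$. Aizenman and Warzel \cite{AW} proved the scalar Cauchy law
in great generality. Perturbations of finite rank were studied with the
$\sigma$-model in Ref.~\cite{MSS}, and Gaussian Hamiltonians with $M$
proportional to $N$ in Ref.~\cite{LSSS}. We know of no earlier determination of
the range of $M$ in which the Poisson kernel describes the full distribution of
$S$, even for the Gaussian ensembles.

Here we determine that range. Let $\beta=1,2,4$ and
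$\FF=\mathbb R,\mathbb C,\mathbb H$, respectively. Quaternion matrices are
represented by complex matrices of twice the size, and their trace is halved,
so that each Kramers pair counts once. The Hamiltonian is an $N\times N$
Hermitian matrix over $\FF$ with density
\begin{equation}
P(H)\propto\exp\Big\{-\frac{\beta N}{2}\tr V(H)\Big\},\qquad
V\in C^\infty(\mathbb R),\qquad
\liminf_{|x|\to\infty}\frac{V(x)}{\ln|x|}>2 .
\label{ens}
\end{equation}
Let $\mu$ be the equilibrium measure of $V$, that is, the limiting distribution
of the levels $\lambda_j$. Put $m(z)=\int d\mu(x)/(x-z)$. An energy $E$ lies in
the \emph{bulk} if
\[
m=m(E+i0)=a+ib,\qquad b=\pi\rho(E)>0 .
\]
We shall see that $m$ is smooth in $E$ there. Nothing is assumed about the
number of intervals in the support of $\mu$ or about its edges. For a fixed
$N\times M$ matrix $W$ over $\FF$ with $W^*W=1$, define
\begin{equation}
K=W^*(H-E)^{-1}W,\qquad S=(K-m)(K-\bar m)^{-1}.
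\label{KS}
\end{equation}
The Lorentzian ensemble $\mathcal L_m$ is the law that $K$ would have if $S$
were drawn from the circular ensemble with index $\beta$. We write $\dtv$ for
the total variation distance, the largest difference between the probabilities
that two laws assign to one event.

\stm{Theorem 1}{Let $\beta\in\{1,2,4\}$, let $V$ satisfy Eq.~(\ref{ens}), and
let $E$ be in the bulk. If $M^2/N\to0$, then $\dtv(K,\mathcal L_m)\to0$.}

\stm{Theorem 2}{Let $\beta$, $V$ and $E$ be as in Theorem 1, and suppose that
$m'(E)\ne m(E)^2$. Let $M\le N$, and let $m_N$ be any sequence in the upper
half-plane. If $\liminf M^2/N>0$, then $\liminf\dtv(K,\mathcal L_{m_N})>0$. If
$M^2/N\to\infty$, then $\dtv(K,\mathcal L_{m_N})\to1$. The same two conclusions
hold for the distance between the matrices $K$ of any two ensembles
(\ref{ens}) that have equal $\beta$ and $m$ but different $m'$.}

Theorem 1 controls every scattering observable at energy $E$ that probes the
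system through the range of $W$. Indeed,
\[
W^*(H+WBW^*-E)^{-1}W=K(1+BK)^{-1}=:K_B ,
\]
and the physical $S$-matrix of $H+WBW^*$ with channel vectors $WT$ is
$(1+iT^*K_BT)(1-iT^*K_BT)^{-1}$. The whole family of these matrices, indexed by
the couplings $T$ and the Hermitian perturbations $B$, is a function of $K$.
Here $B$ may have any strength and may break time-reversal symmetry. Every $m$
in the upper half-plane is realized by a Gaussian potential, namely
$|m|^2(x-x_0)^2/2$ with $|m|^2(E-x_0)=-2a$. So for $M=o(\sqrt N)$ all
correlation functions of this family approach their Gaussian counterparts,
uniformly in their order and in $B$ and $T$.

The condition in Theorem 2 is generic \cite{generic}. Theorem 1 also implies
the joint universality in law of the levels and of the energy-dependent
$S$-matrix with finitely many channels, as we show at the end. We do not treat
several energies with growing $M$, nor the perturbations of full rank
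considered in Ref.~\cite{HW}.

The circular ensemble is the unique law invariant under a transitive group
action on $S$. We lift the generators of this action to vector fields on the
pairs $(H,W)$ and show that their divergences are small after conditioning on
$S$. A logarithmic Sobolev inequality then bounds the relative entropy. The use
of conditioned integration by parts to bound an entropy is familiar from the
Malliavin calculus \cite{NPS}, and our identities are matrix versions of the
loop equations. The scale $\sqrt N$ also occurs in Jiang's theorem on Gaussian
approximation of blocks of Haar matrices \cite{Jiang}. The proofs of Theorems 1
and 2 use no result on local level statistics.

We begin with the equilibrium measure. It has compact support, and for a
suitable constant the function
$\Phi(x)=V(x)/2-\int\ln|x-y|\,d\mu(y)-{\rm const}$ is nonnegative and vanishes
on that support \cite{ST}. Write $\mu(f)=\int f\,d\mu$ and
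$f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$. Stationarity of the energy under the
displacement $x\mapsto x+tf(x)$ gives, for smooth $f$,
\begin{equation}
\iint f^{[1]}\,d\mu\,d\mu=\mu(V'f).
\label{equil}
\end{equation}
For $f=1/(x-z)$ and $z=E+iy$, this reads
\[
m(z)^2+V'(E)m(z)+\int\frac{V'(x)-V'(E)}{x-z}\,d\mu(x)=0 .
\]
Hence $m(z)$ is bounded. It follows that $\mu$ has a bounded density and that
its logarithmic potential is Lipschitz in the plane. Letting $y\downarrow0$, we
find that the boundary value exists and satisfies
\begin{equation}
m^2+V'(E)m+\mu(h_E)=0,\qquad h_E(x)=\frac{V'(x)-V'(E)}{x-E}.
\label{quad}
\end{equation}
In the bulk the two roots are $m$ and $\bar m$, so $m$ is smooth in $E$. From
now on we set $E=0$ and $h=h_0$. Then
\begin{equation}
V'(x)=-2a+xh(x),\qquad \mu(h)=|m|^2,\qquad \mu(V')=0 .
\label{hrel}
\end{equation}

By invariance we may take $W$ uniformly distributed on the manifold $W^*W=1$
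and independent of $H$. Until the proof of Theorem 2 we assume
$M\le c_0\sqrt N$, with $c_0$ arbitrary but fixed. Constants may depend on $V$,
$E$ and $c_0$. We use the notation
\[
[f]=W^*f(H)W,\qquad F(f)=[f]-\mu(f).
\]
The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$
and $\|\cdot\|_1$. Estimates of matrices refer to the operator norm. A quantity
is \emph{negligible} if it is $O(N^{-k})$ for every $k$. The following a priori
bounds are all that we need.

\stm{Lemma 1}{There is $r$ such that $\mu$ is supported in $(-r,r)$ and
$\|H\|\ge r$ has negligible probability. Let $\|f\|$ denote the $C^1$ norm on
$[-2r,2r]$. On the event $\|H\|\le2r$, and in every $L^p$ with $p<\infty$,
\begin{equation}
N^{-1}\tr f(H)-\mu(f)=O(\|f\|N^{-1/2}),\qquad
F(f)=O\big(\|f\|\sqrt{M/N}\big).
\label{apriori}
\end{equation}
Let $\eta=t_0/\sqrt N$, $s=N^{-1}\tr(H-i\eta)^{-1}$ and
$K_\eta=W^*(H-i\eta)^{-1}W$. If the constant $t_0$ is large enough, then
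$|s-m|+\|K_\eta-m\|\ge b/4$ has negligible probability.}

\emph{Proof.} We use the standard electrostatic argument \cite{Serfaty}. Put
$\nu=\sum_j\delta_{\lambda_j}-N\mu$ and
$\mathcal F=-\iint_{x\ne y}\ln|x-y|\,d\nu\,d\nu$. The levels have density
$Z^{-1}\exp\{-\beta\mathcal F/2-\beta N\sum_j\Phi(\lambda_j)\}$. Spread each
point charge over a circle of radius $1/N$ in the plane, and let
$\mathcal I\ge0$ be the logarithmic energy of the resulting neutral measure.
Newton's theorem and the Lipschitz bound on the potential of $\mu$ give
$\mathcal I\le\mathcal F+N\ln N+CN$.

To bound $Z$, cut $N\mu$ into $N$ consecutive probability measures, carried by
intervals $I_j$, and draw one level independently from each. The mean of
$\mathcal F$ is then minus the sum of the self-energies of the pieces. This is
at most $\sum_j\ln|I_j|\le-N\ln N+CN$. The joint density is at most $(CN)^N$,
and there are $N!$ orderings. Jensen's inequality gives
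$\ln Z\ge\frac\beta2N\ln N-CN$. Consequently, for large $N$,
\[
\EE\exp\Big\{\frac\beta2\Big(\mathcal I+N\sum_j\Phi(\lambda_j)\Big)\Big\}
\le e^{CN}\Big(\int e^{-\beta N\Phi/2}dx\Big)^N\le e^{C'N}.
\]
Thus $\mathcal I/N+\sum_j\Phi(\lambda_j)$ exceeds $C+t$ with probability at
most $e^{-Nt/2}$. Since $\Phi\to\infty$ at infinity, this provides $r$.

For a Lipschitz function on the plane, the Cauchy--Schwarz inequality gives
$|\int f\,d\nu|\le C\|\nabla f\|_{L^2}\sqrt{\mathcal I}+\|\nabla f\|_\infty$.
A compactly supported extension of $f$ yields the first bound in
Eq.~(\ref{apriori}). The choice $f(x+iy)=\eta/(x-i|y|-i\eta)$, whose Dirichlet
norm does not depend on $\eta$, yields $|s-m(i\eta)|\le C/t_0$ up to negligible
probability.

Finally, let $A$ be a fixed Hermitian matrix over $\FF$. Apply the
Hanson--Wright inequality \cite{RV} to its traceless part, representing a
uniform unit vector as a normalized Gaussian vector. A union bound over a
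$1/4$-net of the unit sphere of $\FF^M$ shows that, with probability at least
$1-e^{-t}$,
\[
\|W^*AW-N^{-1}\tr A\|\le\frac CN\Big(\sqrt{M+t}\,\|A\|_2+(M+t)\|A\|\Big).
\]
For $A=f(H)$ this gives the second bound in Eq.~(\ref{apriori}). For the real
and imaginary parts of $(H-i\eta)^{-1}$ we have $\|A\|\le1/\eta$ and
$\|A\|_2^2\le N\im s/\eta$. With $t=\sqrt N$ the right side is then at most
$C/\sqrt{t_0}$. \eop

We now remove the exceptional configurations. Anticipating Eq.~(\ref{Kdot})
below, put
\begin{equation}
\begin{gathered}
\theta=\frac N{N-M},\qquad F_1=\theta[h]-|m|^2,\qquad
F_2=\theta[V']+2a(\theta-1),\\
\xi=\frac{\beta\theta}2\big(\tr V'(H)-\tr[V']\big).
\end{gathered}
\label{Fi}
\end{equation}
By Eq.~(\ref{hrel}), $F_1$ and $F_2$ equal $\theta F(h)$ and $\theta F(V')$ up
to deterministic scalars of order $M/N$. Let $\Delta$ be the largest of the
three numbers
\[
\|H\|/r,\qquad N^{1/8}(\|F_1\|+\|F_2\|),\qquad 4(|s-m|+\|K_\eta-m\|)/b .
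\]
Let $\chi$ equal $1$ for $\Delta\le1$, $2-\Delta$ for $1\le\Delta\le2$, and $0$
otherwise. We multiply the law of $(H,W)$ by $\chi^2$ and normalize. By Lemma 1
the change in total variation is negligible, and Eq.~(\ref{apriori}) remains
valid. In Lemmas 2--4, expectations refer to this new law.

We specify a vector field $Y$ by its components $(\dot H,\dot W)$, and write
$\dv Y$ for its divergence relative to the original law. Integration by parts
under the new law reads
\begin{equation}
\EE[Y\varphi]=-\EE\big[\varphi\,(\dv Y+2Y\chi/\chi)\big].
\label{ibp}
\end{equation}
All our fields, and the gradient of $\chi$, are bounded by a power of $N$ on
the support of $\chi$. Since $Y\chi=0$ for $\Delta<1$, the term $2Y\chi/\chi$ is
negligible in $L^2$, and we omit it below. Equation (\ref{ibp}) remains valid
when $\varphi$ and $Y$ depend on $S$ as they do below \cite{sing}. In
particular, if $Y$ leaves $K$ unchanged, then $\EE[\dv Y\,|\,S]$ is negligible
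in $L^2$.

Three rules for computing divergences will be used. First, for Hermitian $A$
and $\delta$, the field $\dot W=(1-WW^*)AW\delta$ has divergence
\begin{equation}
\beta\big\{(\tr A-\tr W^*AW)\tr\delta-(N-M)\tr(W^*AW\delta)\big\}.
\label{divW}
\end{equation}
To check this, choose a basis in which $W$ has upper block $1$ and lower block
$0$. A displacement with blocks $(x,y)$ changes the field by
$(-y^*A_{21}\delta,\ A_{21}x\delta+A_{22}y\delta-yA_{11}\delta)$, and
Eq.~(\ref{divW}) is the trace of this map.

Second, suppose a field is defined near the manifold $W^*W=1$ and preserves
$W^*W$. Then its divergence on the manifold equals its Euclidean divergence, as
one sees by disintegrating Lebesgue measure over the values of $W^*W$.

Third, the field $\dot H=v(H)/N$ moves only the levels, and has divergence
\begin{equation}
D_v=\frac1N\Big\{\frac\beta2\sum_{i\ne j}v^{[1]}(\lambda_i,\lambda_j)
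+\sum_jv'(\lambda_j)-\frac{\beta N}2\sum_j(V'v)(\lambda_j)\Big\}.
\label{Dv}
\end{equation}

The key to reaching $M=o(\sqrt N)$ is that conditioning on $S$ improves the
bound on $F(f)$ by a factor $\sqrt M$. The reason is that a change of $K$ can
be undone cheaply by adjusting the couplings of the roughly $\sqrt N$ levels
nearest to $E$.

\stm{Lemma 2}{For smooth $f$ we have $\EE[F(f)\,|\,S]=O(\|f\|N^{-1/2})$ in
$L^2$. The variable $\xi$ is bounded in $L^2$. For every $\epsilon>0$ there is
$C_\epsilon$ such that the $L^2$ norm of $\EE[\xi\,|\,S]$ is at most
$\epsilon+C_\epsilon M/\sqrt N$ for large $N$.}

\emph{Proof.} Let $\psi_1=\eta x/(x^2+\eta^2)$ and $\psi_2=x^2/(x^2+\eta^2)$.
Given real smooth functions $f,g$ bounded by one on $[-2r,2r]$, set
\[
Z_{f,g}=\psi_1(H)WC_1+\psi_2(H)WC_2 ,
\]
where the $M\times M$ matrices $C_i$ solve
\begin{equation}
[\psi_1/x]\,C_1+[\psi_2/x]\,C_2=[g],\qquad
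[\psi_1]\,C_1+[\psi_2]\,C_2=[f].
\label{system}
\end{equation}
We use this definition also near the manifold $W^*W=1$, so that
\[
W^*H^{-1}Z_{f,g}=[g],\qquad W^*Z_{f,g}=[f]
\]
hold identically. On the manifold, the coefficient matrix of
Eq.~(\ref{system}) is
\[
\begin{pmatrix}\im K_\eta&\re K_\eta\\
\eta\re K_\eta&1-\eta\im K_\eta\end{pmatrix}.
\]
On the support of $\chi$ we have $\im K_\eta\ge b/2$ and $\|K_\eta\|\le C$. The
inverse is therefore bounded, $C_1=O(1)$, and $C_2=[f]+O(\eta)$.

We claim that, for Hermitian $\delta$, the Euclidean divergence of
$W\mapsto Z_{f,g}\delta$ is
\begin{equation}
\beta N\tr([f]\delta)+O(\sqrt N)\|\delta\|_1 .
\label{divZ}
\end{equation}
Differentiating the explicit factors $W$ gives
$\beta\sum_i\tr\psi_i(H)\,\re\tr(C_i\delta)$. This has the form (\ref{divZ}),
because $\tr\psi_1(H)=N\eta\re s$ and $\tr\psi_2(H)=N-N\eta\im s$.

Differentiating $C_i$ in a direction $Q$ gives a bounded number of terms
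\[
\psi_i(H)WA\,\big(W^*u(H)Q+Q^*u(H)W\big)\,A'\delta ,
\]
with bounded $A,A'$ and $u\in\{f,g,\psi_j,\psi_j/x\}$. As real-linear maps of
$Q$, the two summands have traces
\[
\beta\re\{\tr(A[u\psi_i])\tr(A'\delta)\}\quad\text{and}\quad
(2-\beta)\re\tr(A^*[u\psi_i]A'\delta).
\]
Now $[u\psi_i]=O(1)$. This is clear for bounded $u$. The remaining products
$\psi_i\psi_j/x$ differ from $0$ or from $x/(x^2+\eta^2)$ by at most
$\eta/(x^2+\eta^2)$, so they are controlled by $\|K_\eta\|$. These terms
therefore contribute $O(M)\|\delta\|_1$, which proves Eq.~(\ref{divZ}).

For the first assertion we may take $f$ real with $f(0)=0$. Put $g=f/x$, so
that $|f|+|g|\le C\|f\|$ on $[-2r,2r]$. The field $\dot H=0$,
$\dot W=(f(H)W-Z_{f,g})\delta$ preserves both $W^*W$ and $K$. Its divergence is
\[
-\beta N\tr\big\{([f]-N^{-1}\tr f(H))\delta\big\}+O(\|f\|\sqrt N)\|\delta\|_1 .
\]
Its conditional mean is negligible for each $\delta$ in an orthonormal basis.
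Hence $\EE[\,[f]-N^{-1}\tr f(H)\,|\,S]=O(\|f\|N^{-1/2})$, and
Eq.~(\ref{apriori}) gives the assertion.

We turn to $\xi$. Given $H$, the diagonal entries of $V'(H)$ in a Haar basis
are exchangeable, have a fixed sum, and have variance $O(1/N)$. They are thus
nonpositively correlated, and $\tr[V']$ has conditional variance $O(M/N)$. It
follows that $\xi=-D_1+O(\sqrt{M/N})$ in $L^2$.

For smooth compactly supported $u$, integration by parts under the original law
shows that the mean of $D_u^2$ is minus the mean derivative of $D_u$ along
$\dot H=u(H)/N$. We differentiate Eq.~(\ref{Dv}), use Lemma 1, and cancel the
terms containing $uu'$ by Eq.~(\ref{equil}). The result is
\begin{equation}
\limsup_{N\to\infty}\EE D_u^2\le
\frac\beta2\Big\{\iint(u^{[1]})^2\,d\mu\,d\mu+\mu(V''u^2)\Big\}
\le C\|u\|_{H^{1/2}}^2 .
\label{MW}
\end{equation}
Taking $u=1$ near $[-2r,2r]$ shows that $\xi$ is bounded in $L^2$.

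A point has zero $H^{1/2}$ capacity. So there is also a function $u$, equal to
one near $0$, for which the right side of Eq.~(\ref{MW}) is below
$\epsilon^2/4$. This is the logarithmic cutoff of Mermin--Wagner arguments
\cite{FP}. Put $v=1-u$ and $g=v/(2x^2)$. The field $\dot H=v(H)/N$,
$\dot W=Z_{0,g}/N$ preserves $W^*W$, and it gives
$\dot K=(-[v/x^2]+2[g])/N=0$. By Eq.~(\ref{divZ}) its divergence is
$D_v+O(M/\sqrt N)$, with a constant depending on $u$. Thus
$\EE[D_v\,|\,S]=O(M/\sqrt N)$. Since $D_1=D_u+D_v$, the lemma follows. \eop

Next we describe the symmetries of the circular ensemble and their lifts. Let
$A^\sharp$ denote the transpose for $\beta=1$ and the quaternion dual for
$\beta=4$. In these cases $S^\sharp=S$, and the circular ensemble is the
invariant law for the action $S\mapsto USU^\sharp$ of $\mathcal G=U(M)$ or
$U(2M)$. For $\beta=2$ we let $\mathcal G=U(M)\times U(M)$ act by left and
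right multiplication. Split $\Gamma\in\FF^{M\times M}$ into its Hermitian and
anti-Hermitian parts, $\Gamma=\delta+\omega$. In all three cases the generators
of the action are
\begin{equation}
X_\Gamma S=ib(\delta S+S\delta)+S\omega-\omega S .
\label{Killing}
\end{equation}
This identifies $\FF^{M\times M}$, with scalar product
$\langle\Gamma,\Gamma'\rangle=\re\tr\Gamma^*\Gamma'$, with the Lie algebra of
$\mathcal G$. The two Hilbert--Schmidt norms are comparable uniformly in $M$.
Direct substitution shows that a tangent vector $e$ at $S$ equals $X_\Gamma S$
for
\begin{equation}
\Gamma=\frac{eS^*+S^*e}{4ib}+\frac{S^*e-eS^*}{4}\ \in\FF^{M\times M}.
\label{inverse}
\end{equation}

An approximate lift of $X_\Gamma$ is the field $\hat X_\Gamma$ given by
\begin{equation}
\dot H=-W\delta W^*,\qquad
\dot W=\frac\theta2(1-WW^*)V'(H)W\delta+W\omega .
\label{lift}
\end{equation}
Its first component has divergence $\frac12\beta N\tr([V']\delta)$. By our
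choice of $\theta$, this cancels the last term of Eq.~(\ref{divW}) exactly. The
rotation $W\omega$ has no divergence, and so
\begin{equation}
\dv\hat X_\Gamma=\xi\tr\delta .
\label{divX}
\end{equation}
From Eqs.~(\ref{hrel}) and (\ref{Fi}) we obtain
\begin{equation}
\hat X_\Gamma K=(K-a)\delta(K-a)+b^2\delta+K\omega-\omega K
+\tfrac12(F_1-KF_2)\delta+\tfrac12\delta(F_1-F_2K).
\label{Kdot}
\end{equation}
Put $R=(K-\bar m)^{-1}=(1-S)/(2ib)$. Both $R$ and $KR=1+\bar mR$ are
polynomials in $S$, and $\dot S=2ibR\dot KR$. Therefore
\begin{equation}
\begin{gathered}
\hat X_\Gamma S=X_\Gamma S+e(\delta),\qquad
e(\delta)=ib(L\delta R+R\delta L'),\\
L=RF_1-KRF_2,\qquad L'=F_1R-F_2KR .
\end{gathered}
\label{Sdot}
\end{equation}
The unbounded matrix $K$ now occurs only through bounded functions of $S$.

We also need the contraction formulas for an orthonormal basis $\Gamma_\alpha$
of $\FF^{M\times M}$. For every complex matrix $A$ of matching size,
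\begin{equation}
\sum_\alpha\Gamma_\alpha^*A\Gamma_\alpha=\beta\tr A,\qquad
\sum_\alpha\Gamma_\alpha A\Gamma_\alpha=(2-\beta)A^\sharp ,
\label{contract}
\end{equation}
where the second sum is zero for $\beta=2$. Both are checked on matrix units.

\stm{Lemma 3}{For every $\epsilon>0$ there is $C_\epsilon$ such that, for large
$N$, the relative entropy of the law of $S$ with respect to the circular
ensemble is at most $\epsilon+C_\epsilon M^2/N$.}

\emph{Proof.} Call a map of $\Gamma$ \emph{elementary} if it has the form
$A_0\Gamma A_1$ or $A_0\Gamma^*A_1$. Call a map of $(\Gamma',\Gamma)$ elementary
if it has the form $A_0(\cdot)A_1(\cdot)A_2$, where the two arguments, or their
adjoints, fill the slots in either order. The \emph{weight} of such a map is
$\prod_j\|A_j\|$. To a sum or integral of elementary maps we assign the total
weight. Weights are submultiplicative under composition. By
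Eq.~(\ref{contract}) and cyclicity of the trace, a bilinear map $\mathcal B$ of
weight $w$ satisfies
\begin{equation}
\sum_\alpha\langle\Gamma_\alpha,\mathcal B(\Gamma_\alpha,\Gamma)\rangle
=\langle A,\Gamma\rangle\quad\text{with}\quad\|A\|\le4Mw .
\label{weight}
\end{equation}

Insert $e(\delta)$ into Eq.~(\ref{inverse}) and call the result
$\mathcal E\Gamma$. The map $\mathcal E$ is a finite sum of elementary maps.
Each contains exactly one factor $F_1$ or $F_2$, and its other factors are
fixed polynomials in $S,S^*$. Its weight is at most
$C(\|F_1\|+\|F_2\|)\le C'N^{-1/8}$. Hence $\mathcal C=(1+\mathcal E)^{-1}$ is
given by a Neumann series, and $\mathcal C-1$ obeys a weight bound of the same
form. The field $Y_\Gamma=\hat X_{\mathcal C\Gamma}$ is an exact lift, that is,
$Y_\Gamma S=X_\Gamma S$. By Eq.~(\ref{divX}) and the product rule,
\begin{equation}
\dv Y_\Gamma=\xi\re\tr(\mathcal C\Gamma)-\sum_\alpha
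\big\langle\Gamma_\alpha,\,
\mathcal C(\hat X_{\Gamma_\alpha}\mathcal E)\,\mathcal C\Gamma\big\rangle .
\label{divY}
\end{equation}

To estimate the sum we must differentiate $[f]$ for $f=h$ and $f=V'$. On the
support of $\chi$ we may replace these by compactly supported smooth functions
$f(x)=\int\hat f(t)e^{itx}dt$. Duhamel's formula gives
\begin{align}
\hat X_\Gamma[f]={}&-\int dt\,it\hat f(t)\int_0^1du\,
[e^{iutx}]\,\delta\,[e^{i(1-u)tx}]+[f]\omega-\omega[f]\nonumber\\
&+\frac\theta2\big([fV']-[f][V']\big)\delta
+\frac\theta2\delta\big([fV']-[V'][f]\big).
\label{fdot}
\end{align}
Write every bracket as $[g]=\mu(g)+F(g)$. Since $\mu(V')=0$, the terms without
a factor $F$ add up to
\[
\Big(-\iint f^{[1]}d\mu\,d\mu+\theta\mu(fV')\Big)\delta
=(\theta-1)\mu(fV')\,\delta ,
\]
by Eq.~(\ref{equil}). The coefficient is $O(M/N)$. Every other term contains
one or two factors $F(g)$. The norms $\|g\|$ grow at most linearly in $t$,
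while $\hat f$ decays faster than any power. The bounds of Lemmas 1 and 2 can
therefore be integrated over $t$.

In $\hat X_{\Gamma'}\mathcal E$ the derivative acts either on $F_i$, where we
use Eq.~(\ref{fdot}), or on $S$ or $S^*$, where we use Eq.~(\ref{Sdot}) and the
factor $F_i$ remains. It follows that
\[
\mathcal C(\hat X_{\Gamma'}\mathcal E)\,\mathcal C\Gamma
=\mathcal B_1(\Gamma',\Gamma)+\mathcal B_2(\Gamma',\Gamma).
\]
Here each term of $\mathcal B_1$ contains exactly one factor $F(g)$, and
otherwise only fixed polynomials in $S,S^*$. The map $\mathcal B_2$ collects
the terms with two or more such factors, or with a scalar $O(M/N)$. By
Eq.~(\ref{apriori}), its weight is $O(M/N)$ in $L^2$.

Conditioning $\mathcal B_1$ on $S$ replaces $F(g)$ by $\EE[F(g)\,|\,S]$. By
Lemma 2 the resulting weight is $O(N^{-1/2})$ in $L^2$. The first term of
Eq.~(\ref{divY}) equals $\xi\langle1+O(N^{-1/8}),\Gamma\rangle$, and Lemma 2
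applies to it as well. Using Eq.~(\ref{weight}) and $M^2/N\le c_0M/\sqrt N$, we
conclude that there is a matrix $A(S)$ such that, for all smooth $\varphi$,
\begin{equation}
\EE[X_\Gamma\varphi(S)]=-\EE[\varphi(S)\langle A(S),\Gamma\rangle],\qquad
\EE\|A\|^2\le\epsilon+C_\epsilon M^2/N .
\label{score}
\end{equation}

Lift the law of $S$ to $\mathcal G$ by choosing uniformly a group element that
maps $1$ to $S$. This preserves the relative entropy. Equation (\ref{score})
bounds the Fisher information of the lifted law by
$C\,\EE\|A\|_2^2\le CM\,\EE\|A\|^2$. Haar measure on $U(n)$, with the
Hilbert--Schmidt metric, satisfies the logarithmic Sobolev inequality
\cite{Meckes}
\begin{equation}
\int p\ln p\le\frac Cn\int\frac{|\nabla p|^2}{p}
\label{LSI}
\end{equation}
for probability densities $p$, and so does a product of two copies. We apply it
to the lifted law convolved with the heat kernel. The convolution commutes with
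the generators and, by the Cauchy--Schwarz inequality, does not increase the
Fisher information. Lower semicontinuity of the entropy lets us remove the
smoothing. The entropy is thus at most $C\,\EE\|A\|^2$, and $\epsilon$ was
arbitrary. \eop

If $M^2/N\to0$, the entropy in Lemma 3 tends to zero. By Pinsker's inequality
so does the total variation distance between $S$ and the circular ensemble. The
cutoff changed this distance by a negligible amount, and $S$ determines $K$.
This proves Theorem 1. \eop

We now show that the ensemble becomes visible at $M\sim\sqrt N$. A small
adjustment of $m$ can shift $\tr S$, so we examine $\tr S^2$ instead.

\stm{Lemma 4}{Suppose that $M^2/N\to c\in(0,\infty)$, and put
\begin{equation}
\gamma=\frac{m'-m^2}{(m-\bar m)^2}.
\label{gamma}
\end{equation}
Then $\tr S^k$ is bounded in $L^2$ for each $k\ge1$. Moreover
$\EE\tr S^2\to c\gamma$ and $\limsup\EE|\tr S^2-c\gamma|\le5$.}

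\emph{Proof.} In the circular ensemble $\tr S^k$ has mean zero and Lipschitz
constant $O(k\sqrt M)$. By Eq.~(\ref{LSI}) and Herbst's argument it is
sub-Gaussian, uniformly in $M$. The entropy in Lemma 3 is bounded, so the
entropy inequality gives the $L^2$ bound. In particular,
$\tr g(S)=Mg(0)+O(1)$ in $L^2$ for every polynomial $g$. Note that $R$ and $KR$
take the values $1/(2ib)$ and $m/(2ib)$ at $S=0$.

Let $u$ be a smooth function of $\tr S^2$, bounded by one, with Lipschitz
constant $\ell$. Let $\delta_\alpha$ be an orthonormal basis of the Hermitian
matrices over $\FF$. By Eq.~(\ref{contract}),
\[
\sum_\alpha\delta_\alpha A\delta_\alpha
=\tfrac\beta2\tr A+(1-\tfrac\beta2)A^\sharp .
\]
Apply Eq.~(\ref{ibp}) with $Y=\hat X_{\delta_\alpha}$ and
$\varphi=u\tr(\delta_\alpha S^2)$, sum over $\alpha$, and divide by
$ib\beta M$. The divergence contributes $O(\EE|\xi\tr S^2|/M)=o(1)$. Since
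$X_\delta\tr S^2=4ib\tr(\delta S^2)$, the Cauchy--Schwarz inequality bounds the
contribution of the derivative of $u$ by $4\ell+o(1)$. Before the division, the
derivative of $S^2$ produces $u$ times the sum of
\begin{align*}
\sum_\alpha\tr(\delta_\alpha X_{\delta_\alpha}S^2)
&=ib\big\{(\beta M+4-2\beta)\tr S^2+\beta(\tr S)^2\big\},\\
\sum_\alpha\tr\big\{\delta_\alpha(e(\delta_\alpha)S+Se(\delta_\alpha))\big\}
&=ib\beta\big\{\tr R\,\tr(SL)+\tr(SR)\tr L\big\}+O(MN^{-1/8}).
\end{align*}
As $\|L\|=O(N^{-1/8})$, we obtain
\begin{equation}
\Big|\EE\Big[u\Big(\tr S^2+\frac{\tr(SL)}{2ib}\Big)\Big]\Big|\le4\ell+o(1).
\label{first}
\end{equation}

To evaluate $\tr(SL)$, let $f$ be real and smooth with $f(0)=0$, and let $g$ be
a polynomial with $g(0)=0$. Consider the field
$\dot W=(1-WW^*)f(H)W\delta_\alpha$. By Eq.~(\ref{divW}) its divergence is
$-\beta(N-M)\tr(\tilde F\delta_\alpha)$, where $\tilde F-F(f)$ is a scalar
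tending to zero in $L^2$. It acts on $S$ by
\[
\dot S=2ibR(Q\delta_\alpha+\delta_\alpha Q^*)R,\qquad Q=[f/x]-K[f].
\]
Here $RQ$ and $Q^*R$ both equal $\mu(f/x)R-\mu(f)KR$ up to $O(\sqrt{M/N})$.

Apply Eq.~(\ref{ibp}) to $u\tr(\delta_\alpha g(S))$ and sum over $\alpha$. The
derivative of $u$ and the terms with $\sharp$ contribute $O(M)$. The rest
consists of products of two traces. Such a product is $o(M^2)$ unless it comes
from the linear term of $g$. After division by $\beta(N-M)$ this gives
\begin{equation}
\EE\big[u\tr(F(f)g(S))\big]=\frac{c\,g'(0)J(f)}{2ib}\,\EE u+o(1),\qquad
J(f)=\mu(f/x)-m\mu(f).
\label{second}
\end{equation}
For general $f$ we set $J(f)=J(f-f(0))$. Subtracting $f(0)$ does not change
$F(f)$.

Equation (\ref{hrel}) gives $J(V')=|m|^2-2am=-m^2$. Differentiating
Eq.~(\ref{quad}) at $E=0$ gives
\[
2ibm'+h(0)m+\mu\big((h-h(0))/x\big)=0 ,
\]
and hence $J(h)=-2ibm'-m|m|^2$. Thus $J(h)-mJ(V')=-2ib(m'-m^2)$.

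Now $\tr(SL)=\tr(F_1SR)-\tr(F_2SKR)$. Using Eq.~(\ref{second}) with $g=SR$ and
$g=SKR$, we find
\[
\EE\Big[u\,\frac{\tr(SL)}{2ib}\Big]
=c\,\frac{J(h)-mJ(V')}{(2ib)^3}\,\EE u+o(1)=-c\gamma\,\EE u+o(1).
\]
With $y=\tr S^2-c\gamma$, Eq.~(\ref{first}) becomes
$|\EE[uy]|\le4\ell+o(1)$. The choice $u=1$ gives the mean. The choice
$u=\bar y/\sqrt{1+|y|^2}$ has $\ell=1$ and $uy\ge|y|-1$, which gives the last
assertion. \eop

We can now prove Theorem 2. A principal block of a Lorentzian matrix is
Lorentzian with the same parameter \cite{Hua,Brouwer}, and passing to a block
cannot increase $\dtv$. It therefore suffices to show, when
$M^2/N\to c\in(0,\infty)$, that the lower limit of the distance is positive and
at least $1-C/(c|\gamma|)$, with $C$ independent of $c$. We may pass to
subsequences, and we may use the law with cutoff.

Under $\mathcal L_{m_N}$, the matrix $S$ of Eq.~(\ref{KS}) equals $\phi(U)$.
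Here $U$ is drawn from the circular ensemble, and $\phi$ is an automorphism of
the unit disk with $\phi(0)=z=(m_N-m)/(m_N-\bar m)$. The mean eigenphase
density of $U$ is uniform, so $\tr S^k$ has mean $Mz^k$. If $|z|\le1/2$, then
$\tr S$ and $\tr S^2$ have variances bounded by an absolute constant, by the
Poincar\'e inequality that follows from Eq.~(\ref{LSI}).

Suppose first that $M|z|\to\infty$. Then $|\tr S|\to\infty$ in probability
under $\mathcal L_{m_N}$. For $|z|\le1/2$ this follows from the variance bound.
For $|z|>1/2$ it follows from $M^{-1}\tr S-z\to0$, which holds because the
eigenphases of $U$ equidistribute and $\phi$ has variation $2\pi$ on the
circle. Since $\tr S$ is tight in Lemma 4, the distance tends to one.

Suppose next that $Mz$ is bounded. Then the mean of $\tr S^2$ tends to $0$ under
one law and to $c\gamma\ne0$ under the other. Both second moments are bounded,
so the distance cannot tend to zero. Markov's inequality, applied under both
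laws to the event $|\tr S^2-c\gamma|<c|\gamma|/2$, gives the lower bound
$1-C/(c|\gamma|)$.

For two ensembles with equal $m$ and different $m'$, we apply Lemma 4 to each
and repeat the last argument with the difference of their values of $\gamma$.
This completes the proof of Theorem 2. \eop

It remains to explain how a statement at one energy determines the correlations
between different energies. The idea is that a shift of the energy can be
imitated by a weak perturbation of many channels, as in the stub model of
Ref.~\cite{BB}. The conclusion is the one reached in Ref.~\cite{HW}, and we
include it to show that Theorem 1 contains it. No cutoff is used here.

\stm{Corollary}{Let $\beta$, $V$ and $E$ be as in Theorem 1. Let $W_0$ consist
of a fixed number of orthonormal columns, and fix
$\varepsilon_1,\dots,\varepsilon_n\in\mathbb C$. The point process of the
numbers $N\rho(E)(\lambda_j-E)$ and the matrices
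$W_0^*(H-E-\varepsilon_l/N)^{-1}W_0$ converge jointly in law. The limit depends
only on $\beta$ and $m$, and so coincides with the Gaussian one.}

\emph{Proof.} Write $|A|_*=\|A\|_2+|\tr A|$. If $U$ is Haar distributed on the
orthogonal, unitary or symplectic group, then in $L^2$
\begin{equation}
\tr(A_1UB_1U^*\cdots A_kUB_kU^*)=O\Big(N^{-k}\prod_i|A_i|_*|B_i|_*\Big).
\label{Wg}
\end{equation}
Indeed, the Weingarten formula \cite{CS} expresses the second moment as a
bounded number of terms with coefficients $O(N^{-2k})$. Each term is a product
of traces of words in the $A_i,A_i^*$ and of words in the $B_i,B_i^*$, possibly
with $\sharp$ applied, in which each of these matrices occurs once. A trace of
two or more factors is bounded by the product of their Hilbert--Schmidt norms.
This gives Eq.~(\ref{Wg}).

Let $E=0$, $D=(NH)^{-1}$ and $\tau=|D|_*$. Take for $W$ the first $M$ columns of
$U$, with $W_0$ among them, and let $\Pi$ project on the first $M$ coordinates.
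We have $|\Pi/M-1/N|_*\le M^{-1/2}$. Replace the factors $\Pi/M$ by $1/N$ one at
a time, using Eq.~(\ref{Wg}) with $A_i=H^{-1}$. For matrix entries, take one
$B_i$ to be a matrix unit. Conditionally on $H$, we obtain in $L^2$
\begin{equation}
\begin{aligned}
M^{-k}\tr K^k&=\tr D^k+O(\tau^kM^{-1/2}),\\
M^{1-k}(K^k)_{00}&=NW_0^*D^kW_0+O(\tau^kM^{-1/2}),
\end{aligned}
\label{moments}
\end{equation}
where $00$ denotes the block belonging to $W_0$.

The cases $k=1,2$ show that $\tau\le2|K|_*/M$ with probability at least
$1-C/M$. Under $\mathcal L_m$ the variable $|K|_*/M$ is tight, uniformly in
$M$. Indeed, averaging over $S\mapsto e^{i\alpha}S$ shows that a uniformly
chosen eigenvalue of $K$, and also $M^{-1}\tr K$, have the Cauchy law with
parameter $m$. By Theorem 1, $\tau$ is therefore tight.

Now let $N\to\infty$ and then $M\to\infty$ in Eq.~(\ref{moments}). At fixed $M$
the left sides converge in law by Theorem 1, and the errors vanish in
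probability as $M\to\infty$. Hence the sequence
$(\tr D^k,NW_0^*D^kW_0)_{k\ge1}$ converges in law, to a limit determined by
$\beta$ and $m$. By Skorokhod's theorem we may assume that it converges almost
surely.

Let $y_j=1/(N\lambda_j)$, and let $P_j$ be the eigenprojections of $H$. The
positive measures
\[
\sigma=\sum_jy_j^2\delta_{y_j},\qquad
\sigma_0=N\sum_jy_j^2\,W_0^*P_jW_0\,\delta_{y_j}
\]
then have uniformly bounded supports and convergent moments, so they converge
weakly. Convergence of $\sigma$ gives convergence of the point process.
Convergence of the resolvent blocks follows from
\[
W_0^*(H-\varepsilon/N)^{-1}W_0
=NW_0^*DW_0+\varepsilon\int\frac{d\sigma_0(y)}{1-\varepsilon y},
\]
provided $\varepsilon$ is not a limit of the points $N\lambda_j$. The limiting
point process is the Gaussian one, which has no fixed atoms, so this exception
has probability zero. \eop

To conclude, for smooth confining potentials and in each of the three symmetry
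classes, no scattering measurement at a fixed bulk energy with $o(\sqrt N)$
channels can asymptotically distinguish two ensembles with the same mean
resolvent $m$. With a number of channels of order $\sqrt N$, the derivative
$m'$ becomes observable through a shift of $\tr S^2$ by $\gamma M^2/N$. Unless
$m'=m^2$, no adjustment of the Lorentzian parameter removes this shift.

\begin{thebibliography}{99}
\bibitem{generic} For Gaussian $V$, Eq.~(\ref{quad}) gives
$(m-\bar m)m'=-|m|^2m$, which excludes $m'=m^2$ in the bulk. For polynomial
$V$, the bulk consists of finitely many intervals, on each of which $m$ is
algebraic. If $m'=m^2$ held on an interval, then $m=1/(w-E)$ with nonreal $w$,
and $V'=-2\re m$ would not be a polynomial. So $m'-m^2$ has finitely many zeros
in the bulk.
\bibitem{sing} The matrix $S$ is an affine function of
$W^*(H-WW^*/\bar m)^{-1}W$. It is therefore smooth except where $H$ has a null
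vector orthogonal to $W$. This closed semialgebraic set has codimension at
least two. Off this set the fields $\chi^2\varphi Y$ that we use are bounded
and have bounded divergence at fixed $N$, so the set contributes no boundary
term.
\end{thebibliography}

\end{document}
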